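# Small-Time Normality of Pontryagin's Maximum Principle: A Trichotomy for Analytic Single-Input Systems under a Kalman Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when Pontryagin's maximum principle holds with a nonzero cost multiplier in every steering problem of short horizon, including those whose target lies on the boundary of the reachable set. The system is analytic, has $n\ge2$ states, and is affine in a scalar control with values in $[-1,1]$. The Kalman matrices of its two extreme vector fields are assumed invertible. The cost integrand is analytic and convex in the control.

Normality then requires the cost to be affine in the control, and the quotient of the two Kalman matrices sorts systems into three types. For the first type, which amounts to Sussmann's bang–bang condition, every control-affine cost gives normality. For the second, the cost must satisfy an explicit differential equation, which is also sufficient when $n=3$. For the third, which is the generic type when $n\ge4$, only null Lagrangians give normality: for every other cost, every open set contains the endpoints of a solvable problem in which no optimal control has a normal multiplier. Under these assumptions, only the second type with $n\ge4$ is left without a complete description of its normal costs.

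**Keywords:** optimal control, Pontryagin's maximum principle (PMP), normality, steering problems, singular arcs, chattering

## I. Introduction

Most conditions for normality of the PMP are constraint qualifications, which work by ruling out abnormal multipliers; see, e.g., [2], [3]. When both endpoints are prescribed and the target lies on the boundary of the reachable set, an abnormal multiplier always exists, so that approach is closed. Tits, Absil and Tits [1] showed that a normal multiplier may nevertheless exist at *every* reachable target. Under controllability assumptions, this happens for single-input linear time-invariant (LTI) systems with real eigenvalues and an LTI cost integrand. For nonlinear dynamics, their conditions involve the reachable set and the optimal terminal state rather than the problem data.

This paper determines, from the data, which nonlinear systems and costs have that property on short horizons. We treat analytic control-affine systems with one bounded input, under a Kalman rank assumption, and analytic costs convex in the control. Apart from one explicit class of systems, the answer is all or nothing. Either every control-affine cost gives normality, or only those do whose integral locally depends on the endpoints alone.

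The closest earlier results are the following. Sussmann [4] bounded the number of switchings under a Lie bracket condition. Here that condition turns out to be necessary and sufficient for normality with all control-affine costs. Bryant and Hsu [5] and Liu and Sussmann [6] proved local rigidity and optimality of regular abnormal curves of rank-two distributions. Chitour, Jean and Trélat [7] showed, for unconstrained controls and costs quadratic in the control, that singular trajectories are strictly abnormal for *generic* costs. That result does not decide any individual cost.

To treat *every* cost we use two tools. The first is the theorem of Day and Zelenko [8] that rank-two distributions with five-dimensional cube have maximal class; we include a short proof of the form we need. The second is a blow-up to Fuller's problem [9], which detects costs that singular arcs alone need not detect.

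Section II sets the background. Section III states the result and proves its two simplest parts. The main portion of the paper, Section IV, treats systems of the third type. Section V treats the second type.

**Notation.** Covectors are row vectors. Vector fields are identified with derivations, and $\mathrm{ad}_XY=[X,Y]=XY-YX$. Analytic means real analytic.

## II. Background

Let $n\ge2$, let $\Omega\subseteq\mathbb R\times\mathbb R^n$ be open and connected, and let $f,g:\Omega\to\mathbb R^n$ be analytic. Let $L$ be analytic on $\Omega\times[-1,1]$ and convex in its last argument. Given $m_0,m_{\rm f}\in\Omega$, with time coordinates $t_0<t_{\rm f}$, the *steering problem* is

$$
\begin{aligned}
\text{minimize }&\int_{t_0}^{t_{\rm f}}L(t,x,u)\,dt\\
\text{s.t. }&\dot x=f(t,x)+u\,g(t,x),\quad |u|\le1\ \text{a.e.},\\
&(t_0,x(t_0))=m_0,\quad (t_{\rm f},x(t_{\rm f}))=m_{\rm f}.
\end{aligned}\tag{1}
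$$

Controls are measurable, and trajectories are viewed as curves in $\Omega$. On a short horizon all trajectories stay near $m_0$, and by convexity a feasible problem has an optimal control.

Let $H=p(f+ug)-p_0L$. A *multiplier* for a trajectory is a nonzero pair $(p_0,p(\cdot))$, with $p_0\in\{0,1\}$, such that the adjoint equation $\dot p=-H_x$ holds and $u(t)$ maximizes $H$ over $[-1,1]$ a.e. It is *normal* if $p_0=1$ and *abnormal* otherwise.

**Fact 1** (PMP; e.g., [10]). *Every optimal control for (1) has a multiplier.*

**Definition 1.** The PMP is *normal in the small* if, for every compact $C\subset\Omega$, there is $T>0$ such that every optimal control with $m_0\in C$ and $t_{\rm f}-t_0\le T$ has a normal multiplier.

It is *nowhere normal* if, for every nonempty open $O\subseteq\Omega$ and every $T>0$, some problem (1) with endpoints in $O$ and $t_{\rm f}-t_0\le T$ has optimal controls, none of which has a normal multiplier.

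On $\Omega$, define $F=\partial_t+f\partial_x$, $G=g\partial_x$ and $X_\pm=F\pm G$. Their brackets have no $\partial_t$ component, so we may form the $n\times n$ Kalman matrices

$$
K_\pm=\big[\,G\ \ \mathrm{ad}_{X_\pm}G\ \cdots\ \mathrm{ad}_{X_\pm}^{n-1}G\,\big].
$$

**Assumption 1.** $K_+$ and $K_-$ are invertible throughout $\Omega$.

This assumption is in force from now on. For LTI systems it is controllability.

Suppose that $L=L_0+uL_1$ is affine in $u$. The maximum condition then says that $u=\operatorname{sgn}\sigma$ wherever the *switching function* $\sigma=pg-p_0L_1$ is nonzero. With a cost coordinate $x_0$, set

$$
\tilde F=F+L_0\partial_{x_0},\qquad \tilde G=G+L_1\partial_{x_0},\qquad \tilde p=(-p_0,p).
$$

If a field $E$ is built from $F$ and $G$ by brackets and linear combinations, $\tilde E$ denotes the field built in the same way from $\tilde F$ and $\tilde G$. When $E$ has no $\partial_t$ component, every solution of the adjoint equation satisfies

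$$
\tfrac{d}{dt}(\tilde p\tilde E)=\tilde p\,[\tilde F+u\tilde G,\tilde E].\tag{2}
$$

**Definition 2.** $L$ is a *null Lagrangian* if $L=\omega(F+uG)$ for some closed one-form $\omega$ on $\Omega$.

**Lemma 1.** *If $L$ is null, every trajectory has a normal multiplier. If $L$ is affine in $u$ and null on some nonempty open set, it is null on $\Omega$.*

*Proof.* For the first claim, take for $p$ the $dx$ part of $\omega$. The adjoint equation follows from $d\omega=0$, and $\sigma=0$.

For the second, note that wherever $L$ is null, $\omega(E)$ is the $x_0$ component of $\tilde E$. Use this formula on the frame $X_+,G,\dots,\mathrm{ad}_{X_+}^{n-1}G$ to define an analytic form $\omega$ on all of $\Omega$. It satisfies $L=\omega(F+uG)$. It is closed on an open set, hence everywhere. ∎

We also need the PMP for affine costs in a form that does not single out $t$. Put

$$
\lambda=(-\max\nolimits_uH,\ p),\qquad h_\pm=\langle\lambda,X_\pm\rangle-p_0(L_0\pm L_1),\qquad \alpha_\pm=\tfrac{1\pm u}{2}.
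$$

By the standard identity $\frac d{dt}\max_uH=H_t$, a multiplier satisfies

$$
\tfrac d{dt}(m,\lambda)=\alpha_+\vec h_++\alpha_-\vec h_-,\qquad h_\pm\le0,\qquad \alpha_\pm h_\pm=0,\tag{3}
$$

where $m=(t,x)$ and $\vec h_\pm$ are the Hamiltonian vector fields. These conditions are invariant under changes of coordinates in $\Omega$. They are preserved when a null Lagrangian is subtracted from $L$, with $\lambda$ replaced by $\lambda-p_0\omega$. Since $\alpha_\pm h_\pm=0$, they are also preserved, up to reparametrization, when $h_+$ and $h_-$ are multiplied by positive functions on $\Omega$.

## III. Conditions for Normality

Let $R=K_+^{-1}K_-$. Since $[X_\pm,G]=[F,G]$, the first two columns of $R$ are those of the identity. We say that the system is of

- **Type I** if $R$ is upper triangular with positive diagonal throughout $\Omega$;
- **Type II** if $n\ge3$ and, throughout $\Omega$, $R_{33}<0$ and $R_{i3}=0$ for all $i>3$;
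- **Type III** otherwise.

**Theorem 1.** *Let the data be as in Section II, and let Assumption 1 hold.*

*(a) If $L$ is not affine in $u$, the PMP is nowhere normal.*

*Now let $L$ be affine in $u$.*

*(b) For Type I, the PMP is normal in the small.*

*(c) For Type III, the PMP is normal in the small if $L$ is a null Lagrangian, and nowhere normal otherwise.*

*(d) For Type II, the PMP is nowhere normal unless*

$$
\tilde G,\ \ [\tilde F,\tilde G],\ \ \mathrm{ad}^2_{\tilde X_+}\tilde G,\ \ \mathrm{ad}^2_{\tilde X_-}\tilde G\quad\text{are linearly dependent everywhere.}\tag{4}
$$

*If $n=3$ and (4) holds, the PMP is normal in the small.*

**Corollary 1.** *Under Assumption 1, the PMP is normal in the small for all analytic control-affine costs if and only if the system is of Type I.*

*Proof.* Fix $(\bar t,\bar x)\in\Omega$ and a covector $\gamma$ with $\gamma g(\bar t,\bar x)=1$. Let $L=(t-\bar t)^{k-1}\gamma(x-\bar x)$. At $(\bar t,\bar x)$, the $x_0$ component of $\mathrm{ad}^j_{\tilde X_\pm}\tilde G$ is $0$ for $j<k$ and $-(k-1)!$ for $j=k$.

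For $k=n$ this cost is not null, because $\omega$ would annihilate the columns of $K_+$ but not $\mathrm{ad}_{X_+}^nG$. For $k=2$ and Type II, condition (4) would force $R_{33}=1$. Now apply Theorem 1. ∎

**Remark 1.** Under Assumption 1, Type I restates the condition of [4]: modulo $G,\dots,\mathrm{ad}_F^kG$, the bracket $[G,\mathrm{ad}_F^kG]$ equals $b_k\,\mathrm{ad}_F^{k+1}G$ with $|b_k|<1$. Only Type I occurs for $n=2$, and only Types I and II for $n=3$. For $n\ge4$ both of these types require $R_{43}\equiv0$, so Type III is generic.

**Example 1.** For $q\ge1$ and $n\ge2q+1$, consider

$$
\dot x_1=u,\qquad \dot x_j=x_{j-1}\ \ (1<j<n),\qquad \dot x_n=x_{n-1}+\varepsilon x_q^2 .
$$

If $n=2q+1$, the system is of Type I for $|\varepsilon|<\frac12$. For $|\varepsilon|>\frac12$ it is of Type II when $q=1$ and of Type III when $q\ge2$. If $n\ge2q+2$, it is of Type III for every $\varepsilon\neq0$. Thus an arbitrarily small perturbation of a chain of four integrators destroys normality for every cost that is not null.

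**Example 2.** The system $\dot x=(u,x_1,x_1^2)$ is of Type II. The cost $L=x_1^3$ satisfies (4). It is not null, since $\mathrm{ad}_{\tilde G}^3\tilde F=6\partial_{x_0}$. So Type II is a true exception to the all-or-nothing alternative.

### A. Costs That Are Not Affine in the Control

*Proof of Theorem 1(a).* By analyticity and convexity, every open set contains a smaller one on which

$$
2L(m,0)<L(m,1)+L(m,-1).\tag{5}
$$

Take $m_0$ there, and coordinates $(t,y,z)$ with $G=\partial_y$. Choose $\zeta$ so that $\zeta\,dz$ takes the value $1$ on $[F,G](m_0)$. For small $T=t_{\rm f}-t_0$, maximize $\frac T2y(t_{\rm f})+\zeta z(t_{\rm f})$ over all trajectories from $m_0$. Let $m_{\rm f}$ be the endpoint of a maximizer.

Every trajectory from $m_0$ to $m_{\rm f}$ is then a maximizer. By the free-endpoint PMP and (2), it has a switching function $\psi$ with $\psi(t_{\rm f})=T/2$ and $\dot\psi=1+O(T)$. Its control therefore jumps from $-1$ to $1$ at an interior time. A normal multiplier for $L$ would, by continuity, make both $-1$ and $1$ maximize $H$ at that time. This contradicts (5). ∎

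### B. Systems of Type I

**Lemma 2.** *Let $L$ be affine in $u$. Suppose a control $u$ has an abnormal multiplier whose switching function $\psi$ has only simple zeros. Suppose also that some adjoint solution with $p_0=1$ has a switching function $\sigma$ such that $\sigma=0$ at the interior zeros of $\psi$, and $u\sigma$ has a nonnegative limit at any zero of $\psi$ that is an endpoint. Then $u$ has a normal multiplier.*

*Proof.* The function $\psi$ is $C^1$ by (2), and $\sigma$ is Lipschitz. Hence $u\sigma\ge-M|\psi|=-Mu\psi$ a.e. for some $M$. Add $M$ times the abnormal multiplier to the given solution. ∎

*Proof of Theorem 1(b).* By Fact 1 it suffices to consider a control with an abnormal multiplier. Extend it by the value $1$ to $[t_0,t_0+2T]$.

For an adjoint solution with $p_0=0$, let $\psi_j=p\,\mathrm{ad}_{X_+}^jG$, $0\le j<n$. The field $F+uG$ is a convex combination of $X_+$ and $X_-$. So (2) and the Type I condition give $\dot\psi=A(t)\psi$, where $A$ is uniformly bounded, is positive on its superdiagonal, and vanishes above it. Also $\dot\psi_0=\psi_1$.

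We use a Pólya-type factorization (cf. [11]). For small $T$ the fundamental matrix is close to the identity. It therefore factors as $\Lambda U$, with $\Lambda$ lower triangular with positive diagonal and $U$ upper triangular with unit diagonal. Then

$$
\dot UU^{-1}=\Lambda^{-1}A\Lambda-\Lambda^{-1}\dot\Lambda .
$$

The left side is strictly upper triangular. The right side vanishes above the superdiagonal and is positive on it. Thus $\theta=\Lambda^{-1}\psi$ satisfies $\dot\theta_j=b_j\theta_{j+1}$ with $b_j>0$, and $\dot\theta_{n-1}=0$.

Count a zero of $\psi_0$ twice if it is not simple. If $\psi_0$ has $n$ zeros, Rolle's argument gives a zero of every $\theta_j$, and then $\theta\equiv0$. Hence a nontrivial $\psi_0$ has at most $n-1$ zeros, and the values of $\psi_0$ at $n$ distinct times can be prescribed freely.

It follows that $u$ is bang–bang with $k\le n-1$ switchings in $(t_0,t_{\rm f})$. Choose a nontrivial $\psi_0$ that vanishes at these $k$ times and at $n-1-k$ times in $(t_{\rm f},t_0+2T)$. Its zeros are simple and it has no others, so up to sign it defines an abnormal multiplier for $u$. By interpolation, some adjoint solution with $p_0=1$ has $\sigma=0$ at the switching times. Lemma 2 applies. ∎

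**Remark 2.** The short horizon was used only to count zeros. For a controllable LTI system with real eigenvalues, the count holds on every interval. This recovers the normality result of [1] for such systems.

## IV. Steering Problems with Dynamics of Type III

This section proves Theorem 1(c). By Lemma 1, only costs that are not null need be considered.

### A. Adapted Charts and Singular Arcs

Let $D=\operatorname{span}(X_+,X_-)$. A *chart of depth* $q\ge1$ is an analytic local coordinate system $(s,y_0,\dots,y_{q-1},z)$, with $z\in\mathbb R^d$ and $d=n-q$, in which $D=\operatorname{span}(Z_0,\partial_{q-1})$. Here $\partial_i=\partial/\partial y_i$ and

$$
Z_v=\partial_s+\Phi(s,y_0,z)\partial_z+\sum_{i<q-1}y_{i+1}\partial_i+v\,\partial_{q-1}.
$$

The chart is *adapted* if $X_\pm=a_\pm Z_{v_\pm}$ for functions $a_\pm>0$ and $v_-<v_+$. In an adapted chart, with $s$ as independent variable, the trajectories are the solutions of

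$$
z'=\Phi(s,y_0,z),\qquad y_i=y_0^{(i)},\qquad y_0^{(q)}=v\in[v_-(m),v_+(m)].
$$

Straightening $G$ to $\partial_0$ while keeping $s=t$ gives an adapted chart of depth one. We call it a *basic chart*.

Introduce further jet variables $y_q,y_{q+1},\dots$ and the total derivative $Z=\partial_s+\Phi\partial_z+\sum_{i\ge0}y_{i+1}\partial_i$. Identifying $\mathbb R^d$-valued functions with fields in the $z$ directions, define

$$
B_0=\partial_0\Phi,\qquad B_{i+1}=[Z,B_i]=ZB_i-\Phi_zB_i,\qquad W=\partial_0^2\Phi .
$$

The vector $B_i$ involves $y_j$ only for $j\le i$. If $\zeta'=-\zeta\Phi_z$ along a smooth trajectory, then

$$
(\zeta B_i)'=\zeta B_{i+1}.\tag{6}
$$

The next lemma is the coordinate form of [8, Theorem 1.2] that we need. It holds for any analytic $\Phi$.

**Lemma 3.** *For all $i$, $\partial_iB_i=W$. Suppose that, on an open set of jets, $W=\sum_{i\le k}c_iB_i$ with analytic coefficients, $c_k\ne0$ and $k\ge2$. Then $B_{k+1}\in\operatorname{span}(B_0,\dots,B_k)$ there.*

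*Proof.* We have $[\partial_0,Z]=B_0$ and $[\partial_i,Z]=\partial_{i-1}$ for $i\ge1$. The Jacobi identity gives $\partial_0B_1=[Z,W]$ and

$$
\partial_iB_{j+1}=\partial_{i-1}B_j+[Z,\partial_iB_j]\qquad(i\ge1).
$$

By induction, $\partial_iB_i=W$ and $\partial_{i-1}B_i=i[Z,W]$.

Work modulo $B_0,\dots,B_k$. Since $k\ge2$, we have $\partial_{k-1}W=0$. Applying $\partial_{k-1}$ to the assumed relation thus yields $kc_k[Z,W]\equiv0$. Bracketing the relation with $Z$ yields $[Z,W]\equiv c_kB_{k+1}$. ∎

The following is Cartan's deprolongation (see [12]).

**Lemma 4.** *Suppose that, throughout a chart of depth $q$, $B_0\neq0$ and $B_0,B_1,W$ span a plane. Then some open subset of its domain carries a chart of depth $q+1$.*

*Proof.* Write $B_1=C+y_1W$. In the space of $(s,y_0,z)$, let

$$
D_0=\operatorname{span}(\partial_0,\ \partial_s+\Phi\partial_z),\qquad D_1=D_0+\operatorname{span}B_0 .
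$$

Locally there is an analytic pair $(\alpha,\beta)\ne0$ with $\alpha W+\beta C\in\operatorname{span}B_0$. The field $V=\alpha\partial_0+\beta(\partial_s+\Phi\partial_z)$ then satisfies $[V,D_1]\subseteq D_1$. So $D_1$ projects to a plane field on the local space of orbits of $V$.

Choose coordinates $(\hat s,\hat y_0,\hat z)$ on that space in which the plane field is spanned by $\partial_{\hat y_0}$ and $\partial_{\hat s}+\hat\Phi\partial_{\hat z}$, and such that $d\hat s\neq0$ on $D_0$. Define $\hat y_1$ by $d\hat y_0=\hat y_1d\hat s$ on $D_0$. Since $B_0\ne0$, the distribution $D_0$ is nowhere involutive, so $V\hat y_1\ne0$. Thus $(\hat s,\hat y_0,\hat y_1,\hat z)$ is a chart of depth two for $D_0$. This settles the case $q=1$.

For $q\ge2$, restrict to an open set where $Z\hat s\ne0$, and put $\hat y_{i+1}=Z\hat y_i/Z\hat s$ for $1\le i<q$. The forms $d\hat s$ and $d\hat y_1$ are independent on $D_0$, so $\hat y_2$ is a nondegenerate fractional linear function of $y_1$. For $i\ge2$ we have $\partial_i\hat y_{i+1}=\partial_{i-1}\hat y_i/Z\hat s\ne0$. The new functions are therefore coordinates, and by construction they form a chart of depth $q+1$. ∎

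In an adapted chart, a *singular arc* will mean an analytic trajectory with $v_-<v<v_+$ that carries a covector $\zeta$ satisfying

$$
\zeta'=-\zeta\Phi_z,\qquad \zeta B_0=0,\tag{7}
$$

and $\zeta W>0$. It has *corank one* if, on each initial piece, all solutions of (7) are multiples of $\zeta$.

**Lemma 5.** *Let the system be of Type III. Every nonempty open $O\subseteq\Omega$ contains an adapted chart, defined on a box, with $d\ge\max(3,q+1)$. Over this chart there is a nonempty open set $\mathcal J$ of jets $(s,z,y_0,\dots,y_{d-2})$ such that:*

*(i) $B_0,\dots,B_{d-2},W$ is a basis of $\mathbb R^d$ on $\mathcal J$;*

*(ii) if $\chi:\mathcal J\to\mathbb R$ is defined by*

$$
B_{d-1}\equiv(y_{d-1}-\chi)W \mod B_0,\dots,B_{d-2},\tag{8}
$$

*then the local solution of $y_0^{(d-1)}=\chi$, $z'=\Phi$ issuing from any jet in $\mathcal J$ is a singular arc of corank one.*

*Proof.* *Step 1: the Kalman matrices in an adapted chart.* Let $B_i^\pm$ be $B_i$ evaluated on the jet of the integral curve of $X_\pm$. Consider the list, numbered from zero,

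$$
\partial_{q-1},\ -\partial_{q-2},\ \dots,\ (-1)^{q-1}\partial_0,\ (-1)^qB_0^\pm,\ \dots,\ (-1)^qB^\pm_{d-1}.
$$

Modulo $\partial_{q-1}$, bracketing with $Z_{v_\pm}$ takes each term to the next. Also, $G$ is a positive multiple of $\partial_{q-1}$ modulo $X_\pm$. By induction, $\mathrm{ad}^j_{X_\pm}G$ is a positive multiple of term $j$, modulo $X_\pm$ and the earlier terms. This has two consequences.

First, by Assumption 1, both $(B_i^+)_{i<d}$ and $(B_i^-)_{i<d}$ are bases. Second, where these bases are related by an upper triangular matrix with positive diagonal, so are $K_+$ and $K_-$. The latter cannot happen on an open set, since analyticity and invertibility of $R$ would then give Type I. As $B_i^+=B_i^-$ for $i<q$, every adapted chart has $d\ge q+1$.

*Step 2: an adapted chart in which $B_0,B_1,W$ are generically independent.* In a basic chart, $[F,G]\equiv-B_0$ modulo $G$, and $\mathrm{ad}_{X_\pm}^2G\equiv-B_1^\pm$ modulo $G,B_0$. Moreover $B_1^+-B_1^-=2W$. So a basic chart will do if $R_{i3}\not\equiv0$ for some $i>3$.

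Otherwise $R_{33}$ never vanishes, and it is positive because the system is not of Type II. Take a chart of maximal depth $q$ among those in $O$. Lemma 4 applies to basic charts, so $q\ge2$.

Write $\partial_{q-1}=\alpha X_++\beta X_-$. Bracketing with this field preserves $D+[D,D]=D+\operatorname{span}\partial_{q-2}$. Applying this to $[F,G]$ gives $\alpha+\beta R_{33}=0$, so $\alpha\beta<0$. Since $ds(\partial_{q-1})=0$ and $ds\ne0$ on $D$, the numbers $ds(X_\pm)$ are nonzero and of the same sign. After sign changes of the coordinates and restriction to a box, the chart is adapted.

By Step 1, $d\ge3$ and $B_0,B_1$ are independent. By Lemma 4 and maximality, $W$ is generically outside their span.

*Step 3: the set $\mathcal J$.* By Step 1 and analyticity, $B_0,\dots,B_{d-1}$ is a basis at generic jets. Expand $W$ in this basis, and let $k$ be the index of the last coefficient that is not identically zero. Step 2 gives $k\ge2$, and then Lemma 3 forces $k=d-1$. So (i) holds on a dense open set of jets. There (8) defines $\chi$, because $\partial_{d-1}B_{d-1}=W$.

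If $d\ge q+2$, restrict to the jets with $v_-<y_q<v_+$. If $d=q+1$, the two bases of Step 1 differ only in their last vectors, which are congruent to $(v_\pm-\chi)W$. Step 1 then forces $v_-<\chi<v_+$. In both cases the solutions in (ii) satisfy $v_-<v<v_+$.

Along such a solution, $B_{d-1}\in\operatorname{span}(B_0,\dots,B_{d-2})$. By (6), a solution of $\zeta'=-\zeta\Phi_z$ satisfies (7) exactly when it annihilates $B_0,\dots,B_{d-2}$ initially. By (i), these solutions form a line, and the nonzero ones have $\zeta W\ne0$. ∎

The next lemma is a version of the classical rigidity of such arcs [5], [6].

**Lemma 6.** *Near the initial point of a singular arc there are analytic functions $\varphi(s,z)$ and $\hat y(s,y_0,z)$, with $\partial_0\hat y>0$, such that*

$$
\varphi_s+\varphi_z\Phi=\hat y^2,\tag{9}
$$

*and such that $\hat y=0$ and $\varphi_z=\zeta$ along the arc. Every sufficiently short initial piece of the arc is the only trajectory joining its endpoints.*

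*Proof.* Since $\zeta W>0$, the equation $\zeta B_0=0$ has a local solution $y_0=y^\sharp(s,z,\zeta)$. By (7), the arc lifts to a characteristic of

$$
\varphi_s+\varphi_z\Phi\big(s,y^\sharp(s,z,\varphi_z),z\big)=0 .
$$

Solve this equation with $\varphi(s_0,z)=\zeta(s_0)z$, where $s_0$ is the initial value of $s$. As a function of $y_0$, the left side of (9) then has a nondegenerate minimum, equal to zero, at $y^\sharp(s,z,\varphi_z)$. It is therefore the square of a function $\hat y$ as stated.

Any trajectory joining the endpoints of a short piece stays in the domain of these functions. By (9) it has $\int\hat y^2ds=0$. So $y_0=y^\sharp(s,z,\varphi_z)$ along it, and $z$ solves the same initial value problem as on the arc. ∎

### B. The Order of the Cost

Fix a chart and a set $\mathcal J$ as in Lemma 5. With $s$ as independent variable, the cost is $\int\ell\,ds$, where $\ell(s,z,y_0,\dots,y_q)$ is affine in $y_q=v$.

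Suppose $\ell$ involves $y_i$ only for $i\le r$, where $r\ge1$, and is affine in $y_r$. Choose $\Pi(s,z,y_0,\dots,y_{r-1})$ with $\partial_{r-1}\Pi=\partial_r\ell$. Subtracting the null Lagrangian $Z\Pi$ removes $y_r$. Repeating this, we may assume that $\ell$ involves $y_i$ only for $i\le r$, where

$$
\text{either}\quad r=0,\qquad\text{or}\quad 1\le r\le q-1\ \text{ and }\ \partial_r^2\ell\not\equiv0 .
$$

We call $r$ the *order* of the cost.

Let $\eta_i$ and $\zeta$ be the components of $\lambda$ dual to $y_i$ and $z$, and put $\eta_{-1}=\zeta B_0$. With $h_\pm=\langle\lambda,Z_{v_\pm}\rangle-p_0\ell$, conditions (3) give

$$
\begin{aligned}
\eta_i'&=-\eta_{i-1}+p_0\,\partial_i\ell+b_i\,\eta_{q-1}\qquad(0\le i<q),\\
\zeta'&=-\zeta\Phi_z+p_0\,\ell_z+b\,\eta_{q-1}.
\end{aligned}\tag{10}
$$

The coefficients $b_i,b$ come from derivatives of $v_\pm$. They depend only on the trajectory and are uniformly bounded on compact parts of the chart.

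Call $s$ a *transition point* if it has no neighborhood on which $v=v_+$ a.e. or $v=v_-$ a.e. Since $h_+-h_-=(v_+-v_-)\eta_{q-1}$, every multiplier satisfies

$$
\eta_{q-1}=0\quad\text{at all transition points.}\tag{11}
$$

### C. Case of a Cost of Order Zero

Suppose that, for every jet in $\mathcal J$, some initial piece of the corresponding singular arc has a normal multiplier. We show that $L$ is null.

Let $\tilde B_i$ and $\tilde W$ be formed from $\tilde\Phi=(\ell,\Phi)$. On such a piece every point is a transition point, so (10) and (11) give $\eta_i=0$ for all $i\ge0$. Hence $(-1,\zeta)$ solves (7) for $\tilde\Phi$, and by (6) it annihilates every $\tilde B_i$.

At $y_{d-1}=\chi$ we have $B_{d-1}=\sum_{i\le d-2}c_iB_i$, with $c_i$ analytic on $\mathcal J$. There the vector $\tilde B_{d-1}-\sum c_i\tilde B_i$ has zero $z$ part and is annihilated by $(-1,\zeta)$, so it vanishes. Since $\partial_{d-1}\tilde B_{d-1}=\tilde W$, we obtain, for all values of $y_{d-1}$,

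$$
(y_{d-1}-\chi)\tilde W=\tilde B_{d-1}-\sum_{i\le d-2}c_i\tilde B_i .
$$

Apply Lemma 3 to $\tilde\Phi$, with $k=d-1\ge2$. It shows that $\tilde B_d\in\operatorname{span}(\tilde B_0,\dots,\tilde B_{d-1})$ wherever $y_{d-1}\ne\chi$.

Now let $\zeta$ be the analytic function on $\mathcal J$ for which $(-1,\zeta)$ annihilates $\tilde B_0,\dots,\tilde B_{d-2},\tilde W$. By the above, $(-1,\zeta)$ annihilates $\tilde B_0,\dots,\tilde B_d$. Applying $Z$ gives

$$
(Z\zeta+\zeta\Phi_z-\ell_z)B_i=0\qquad(i<d),
$$

and therefore

$$
Z\zeta=-\zeta\Phi_z+\ell_z .\tag{12}
$$

Shrink $\mathcal J$ to a box. If $y_j$ were the highest jet variable on which $\zeta$ depends, differentiating (12) with respect to $y_{j+1}$ would give $\partial_j\zeta=0$. So $\zeta=\zeta(s,z)$. Since $(-1,\zeta)\tilde B_0=0$, the function $\rho=\ell-\zeta\Phi$ also depends only on $(s,z)$.

Put $\omega=\rho\,ds+\zeta\,dz$, so that $\omega(Z_v)=\ell$. Equation (12) says that $d\omega(Z_0,\partial_z)=0$, and clearly $d\omega(\partial_i,\cdot)=0$. Hence $D\subseteq\ker d\omega$. The fields in the kernel of a closed two-form are closed under brackets, so Assumption 1 gives $d\omega=0$. By Lemma 1, $L$ is null on $\Omega$.

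Consequently, if $L$ is not null, some singular arc has no initial piece with a normal multiplier. By Lemma 6, each short initial piece is the unique solution of a steering problem. This proves Theorem 1(c) when $r=0$.

### D. Case of a Cost of Positive Order

Here $q\ge2$, and we use trajectories that approach a singular arc. Their local model is Fuller's problem. Given $c_-<0<c_+$ and $\xi\in\mathbb R^q$, let

$$
J(\xi)=\min\Big\{\int_0^\infty Y^2d\tau:\ c_-\le Y^{(q)}\le c_+,\ \ Y^{(q-j)}(0)=\xi_j\ \ (1\le j\le q)\Big\}.\tag{13}
$$

Transition points of $Y$ are defined as above, with bounds $c_\pm$. For compactly supported $Y$, put $w_0=Y^{(q)}$ and $w_j(\tau)=-\int_\tau^\infty w_{j-1}$.

Part (i) of the next lemma is classical in the theory of chattering [9]. Part (ii) is the obstruction we need.

**Lemma 7.** *(i) The function $J$ is continuous, and (13) has a unique solution, which has compact support.*

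*(ii) If $1\le k<q$, there is $\xi$ whose solution has a transition point $\tau>0$ with $w_{2k}(\tau)\ne0$.*

*Proof.* (i) Hermite interpolation on a long interval steers any $\xi$ to zero within the bounds, so $J$ is finite. Existence and uniqueness follow from weak compactness and strict convexity. The function $J$ is convex, hence continuous. It is positive away from $0$, and

$$
J(\delta\xi_1,\dots,\delta^q\xi_q)=\delta^{2q+1}J(\xi)\qquad(\delta>0).
$$

In particular $J$ is coercive. By compactness, there is $\kappa\in(0,1)$ with $\int_0^1Y^2\ge\kappa$ whenever $J(\xi)=1$. By scaling, the remaining cost of a solution shrinks by a factor $1-\kappa$ within time $J^{1/(2q+1)}$. Summing a geometric series shows that the solution vanishes after a time $O(J(\xi)^{1/(2q+1)})$.

(ii) Let $Y$ and $\hat Y$ be admissible and compactly supported, with data $\xi$ and $\hat\xi$. Integration by parts gives

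$$
\int_0^\infty Y(\hat Y-Y)=P\cdot(\hat\xi-\xi)+(-1)^q\int_0^\infty w_{2q}(\hat w_0-w_0),
$$

where $P_j=(-1)^{q+1-j}w_{2q+1-j}(0)$. Any control on a bounded interval can be continued so as to reach zero. It follows that $Y$ is optimal if and only if

$$
w_0(\tau)\ \text{ minimizes }\ (-1)^qw_{2q}(\tau)\,v\ \text{ over } v\in[c_-,c_+],\ \text{ a.e.}\tag{14}
$$

For optimal $Y$ and $\hat Y$ with $\hat\xi\ne\xi$, we obtain

$$
J(\hat\xi)-J(\xi)-2P(\xi)\cdot(\hat\xi-\xi)\ \ge\ \int_0^\infty(\hat Y-Y)^2>0 .\tag{15}
$$

Together with the bound on the supports, this shows that $P$ is continuous. It also shows that $P$ is strictly monotone:

$$
\big(P(\hat\xi)-P(\xi)\big)\cdot(\hat\xi-\xi)>0 .
$$

Fix $(\xi_2,\dots,\xi_q)$. By (15) and coercivity, $P_1\xi_1>0$ for large $|\xi_1|$. Hence $\Gamma=\{P_1=0\}$ is the graph of a continuous function of $(\xi_2,\dots,\xi_q)$. By strict monotonicity, on $\Gamma$ each $P_j$ with $j\ge2$ is strictly increasing in $\xi_j$. So each such $P_j$ is nonzero on a dense open subset of $\Gamma$.

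If $2k\le q$, then $w_{2k}(0)=\xi_{2k}$. Otherwise $w_{2k}(0)=\pm P_j$ with $j=2q+1-2k\in[3,q]$. In either case we can choose $\xi\in\Gamma$ with $P_2\ne0$ and $w_{2k}(0)\ne0$.

For this $\xi$, the function $w_{2q}$ has a simple zero at $\tau=0$. Extend $Y$ slightly to the left, with $w_0$ equal to the bound opposite to the one used just to the right of $0$. The extension satisfies (14), so it is optimal for its own initial data. After a shift in time, it is the required solution. ∎

We now complete the proof of Theorem 1(c). Take a singular arc $\gamma^*$ from Lemma 5 whose initial point $m^*$ has $\partial_r^2\ell(m^*)\ne0$.

Replace each $y_i$ by $Z^i\hat y$, with $\hat y$ from Lemma 6. This gives another adapted chart. For $i\ge1$ the new $y_i$ is affine in the old one, so the order $r$ and the condition $\partial_r^2\ell(m^*)\neq0$ are preserved. Equations (7) keep the same solutions.

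After translating $s$ and $z$ and shrinking the chart, we have $m^*=0$, $y_0=0$ on $\gamma^*$, $v_-<0<v_+$, and

$$
\tfrac d{ds}\varphi(s,z)=y_0^2\tag{16}
$$

along every trajectory. Put $c_\pm=v_\pm(m^*)$ and $k=q-r$. Let $\xi$ and $Y$ be given by Lemma 7(ii), with $Y=0$ on $[\tau_0,\infty)$.

*Step 1: the steering problems.* Fix a small $\bar s>0$. For small $\delta>0$, let $m_\delta$ be the point with $s=0$, $z=0$ and $y_{q-j}=\delta^j\xi_j$. Minimize $\int_0^{\bar s}y_0^2\,ds$ over all trajectories from $m_\delta$, with free terminal point. Let $m'_\delta$ be the endpoint of a minimizer.

Since $\bar s$ is small, all trajectories from $m_\delta$ to $m_\delta'$ stay in a fixed compact part of the chart. By (16), each of them solves this auxiliary problem.

We claim that, for small $\delta$, none of them has a normal multiplier for $\ell$. Since $\bar s$ can be arbitrarily small, the claim finishes the proof. Suppose, on the contrary, that some such trajectory $\gamma_\delta$ has one, for a sequence $\delta\to0$. We pass to subsequences freely.

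*Step 2: limits of the trajectories.* Let $Y_\delta(\tau)=\delta^{-q}y_0(\delta\tau)$ along $\gamma_\delta$. For $0<\vartheta<1$, multiply the solution of (13) with data $\xi/\vartheta$ by $\vartheta$. The result has data $\xi$, compact support, and control strictly within the bounds. After rescaling, it is thus admissible for the auxiliary problem when $\delta$ is small. Hence

$$
\limsup_{\delta\to0}\int_0^{\bar s/\delta}Y_\delta^2\,d\tau\ \le\ \lim_{\vartheta\to1}\vartheta^2J(\xi/\vartheta)=J(\xi).
$$

Every local limit of $Y_\delta$ is admissible for (13), so by Fatou's lemma and uniqueness it equals $Y$. In particular $v(\delta\,\cdot)\to Y^{(q)}$ weak\* on bounded intervals.

On the original scale, $\int_0^{\bar s}y_0^2\to0$. So $\gamma_\delta\to\gamma^*$ uniformly and $v\to0$ weak\*.

On an interval free of transition points, $v$ equals a single bound throughout. The two weak limits therefore imply:

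- (A) every point of $[0,\bar s]$ is a limit of transition points of $\gamma_\delta$;
- (B) every positive transition point of $Y$, including every $\tau>\tau_0$, is a limit of points $s/\delta$ with $s$ a transition point of $\gamma_\delta$.

*Step 3: a bounded adjoint solution.* By (16), the auxiliary problem is a free-endpoint Mayer problem. Its PMP gives a solution of (10)–(11) along $\gamma_\delta$ with $p_0=0$ and terminal value $(\eta,\zeta)=(0,-\varphi_z)$.

Subtract a multiple of this solution from the normal multiplier, so that the difference $\mu_\delta=(\eta,\zeta)$ is orthogonal to $(0,\varphi_z)$ at $\bar s$. Then $\mu_\delta$ satisfies (10) with $p_0=1$, and it satisfies (11). Only these properties are used below.

The $\mu_\delta$ are uniformly bounded. Otherwise $\mu_\delta/|\mu_\delta(\bar s)|$ would converge uniformly to a nonzero limit, with $\eta_{q-1}\equiv0$ by (A). Passing to the limit in (10), we would get $\eta\equiv0$ and a solution $\zeta$ of (7) along $\gamma^*$. Corank one would make $\zeta$ a multiple of $\varphi_z$, contradicting the orthogonality.

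*Step 4: blow-up of the switching function.* Let $\mathcal D$ be the derivation that acts as $Z$ on jets, and on $(\eta,\zeta)$ by (10) with $p_0=1$ and the terms in $b_i,b$ omitted. Put $\sigma_j=\mathcal D^j\eta_{q-1}$. Since $\partial_i\ell=0$ for $i>r$,

$$
\sigma_j=(-1)^j\eta_{q-1-j}\quad(j<k),\qquad \sigma_k=(-1)^{k-1}(\partial_r\ell-\eta_{r-1}).
$$

By induction, for $j\ge1$ the function $\sigma_{k+j}$ involves $y_i$ only for $i\le r+j$. It is affine in $y_{r+j}$, with coefficient $a=(-1)^{k-1}\partial_r^2\ell$. Since $r+k=q$, the functions $\sigma_0,\dots,\sigma_{2k-1}$ depend only on $(m,\eta,\zeta)$, while

$$
\sigma_{2k}=A(m,\eta,\zeta)+a(m)\,v
$$

for some analytic function $A$.

By Step 3, along $(\gamma_\delta,\mu_\delta)$ we have $\sigma_j'=\sigma_{j+1}+O(|\sigma_0|)$ for $j<2k$, uniformly in $\delta$. On $[0,\tau_0+1]$, set $\Sigma_j(\tau)=\delta^{j-2k}\sigma_j(\delta\tau)$. Then $\Sigma_{2k}$ is bounded, and

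$$
\Sigma_j'=\Sigma_{j+1}+O(\delta|\Sigma_0|)\qquad(j<2k).
$$

The vector $(\Sigma_0,\dots,\Sigma_{2k-1})$ is uniformly bounded. Otherwise, after normalization, it would converge to the derivatives of a nonzero polynomial. By (11) and (B), that polynomial would vanish on $(\tau_0,\tau_0+1)$, which is impossible.

Hence $\Sigma_0$ converges uniformly to a function $\Sigma$ with

$$
\Sigma^{(2k)}=A_0+a(m^*)\,Y^{(q)},
$$

where $A_0$ is a constant. By (11) and (B), $\Sigma$ vanishes at every transition point of $Y$ in $(0,\tau_0+1)$. Its vanishing on $(\tau_0,\tau_0+1)$ gives $A_0=0$ and $\Sigma=a(m^*)w_{2k}$.

Since $a(m^*)\ne0$, the function $w_{2k}$ vanishes at every positive transition point of $Y$. This contradicts the choice of $Y$, and Theorem 1(c) is proved. ∎

## V. Steering Problems with Dynamics of Type II

This section proves Theorem 1(d). Define $u_*:\Omega\to(-1,1)$ by $(1+u_*)+(1-u_*)R_{33}=0$, and let

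$$
V=F+u_*G,\qquad E_0=G,\qquad E_1=[V,G],\qquad E_2=[G,E_1].
$$

The fields $E_0,E_1,E_2$ are independent, and $[V,E_1]\in\operatorname{span}(E_0,E_1)$. Condition (4) says that $[\tilde V,\tilde E_1]\in\operatorname{span}(\tilde E_0,\tilde E_1)$.

### A. Necessity of Condition (4)

Use a basic chart, and reduce the cost to order zero as in Section IV-B. The vectors $B_0$ and $W$ are independent, and along the integral curves of $V$ we have $B_1=cB_0$ for some function $c$. By (6), these curves are locally singular arcs. By Lemma 6, their short pieces are the unique solutions of steering problems.

Suppose such a piece has a normal multiplier. As in Section IV-C, a covector $(-1,\zeta)$ then annihilates $\tilde B_1-c\tilde B_0$, whose $z$ part is zero. So $\tilde B_1=c\tilde B_0$, which is the dependence in (4) along the piece.

If that dependence fails at one point, it fails on a dense open set. The PMP is then nowhere normal. ∎

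### B. Sufficiency When $n=3$

Assume (4). Consider an optimal control $u$, with $m_0$ in a fixed compact set and horizon at most $T$, that has an abnormal multiplier $p$.

Put $v=u-u_*$ and $v_\pm=\pm1-u_*$. For any adjoint solution, normal or not, let $\sigma_j=\tilde p\tilde E_j$. By (2) and (4),

$$
\dot\sigma_0=\sigma_1+c_0\sigma_0,\qquad \dot\sigma_1=v\sigma_2+c_1\sigma_0+c_2\sigma_1,\tag{17}
$$

with uniformly bounded coefficients $c_i$.

*Step 1: at most one switching.* Take $p_0=0$ and $T$ small. If $(\sigma_0,\sigma_1,\sigma_2)=(1,0,0)$ at some time, then $\sigma_0$ has no zero. If it equals $(0,1,0)$ at some time, then $\dot\sigma_0>0$ throughout. So the values of a switching function at two times can be prescribed freely. Moreover, by Lemma 2, every bang–bang control with at most one switching has a normal multiplier.

Assume from now on that $u$ is not of this kind. Let $\psi_j=pE_j$, normalized so that $|\psi(t_0)|=1$. Then $\psi_0$ has at least two zeros, so $\psi_0,\psi_1=O(T)$ and $|\psi_2|\ge\frac12$.

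Apply the factorization of Section III-B to the $2\times2$ homogeneous part of (17), and make the corresponding change of time. We obtain a function $\theta$, equal to $\psi_0$ times a positive factor, with

$$
\theta''=\kappa v.\tag{18}
$$

Here $\kappa$ is uniformly Lipschitz, is bounded away from zero, and has the sign of $\psi_2$. Also, $v=v_\pm$ where $\pm\theta>0$.

*Step 2: a singular interval.* Suppose that $\kappa>0$ or $\theta\equiv0$. By (18), the zeros of $\theta$ form an interval $I$. On it $v=0$ a.e., and outside it $|\psi_0|\ge c\operatorname{dist}(t,I)^2$ for some $c>0$.

Choose an adjoint solution with $p_0=1$ and $\sigma_0=\sigma_1=0$ at a point of $I$. By (17), both functions vanish on $I$, and $\sigma_0=O(\operatorname{dist}(t,I)^2)$. Adding a large multiple of $p$ gives a normal multiplier.

In the remaining case, $\kappa<0$ and $\theta\not\equiv0$. The energy $e=\frac12\theta'^2+|\kappa v\theta|$ satisfies $|e'|\le Ce$, so it never vanishes. All zeros of $\psi_0$ are therefore simple, and at least two of them are interior.

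*Step 3: three consecutive zeros.* We use a second variation in the switching times, as in [13]; compare [14]. Let $t_1<t_2<t_3$ be consecutive zeros of $\psi_0$, and let $\delta=t_3-t_1$. Extend the two arcs between them by one arc of opposite sign on each side, each of length $\delta$. Let $\mathcal E$ be the terminal state of this four-arc trajectory, as a function of its three switching times. The covector $p$, transported to the terminal point, annihilates the range of $\mathcal E'$.

We claim that, for small $T$, the kernel of $\mathcal E'$ is spanned by a vector $\beta$ with

$$
\beta_1\beta_3\ne0,\qquad p\,\mathcal E''(\beta,\beta)>0 .\tag{19}
$$

Rescale by $\delta$ in canonical coordinates for the frame $V,E_0,E_1,E_2$, with weights $1,1,2,3$. The rescaled fields converge smoothly to their nilpotent approximation, uniformly for base points in a compact set [15]. Its only nonzero brackets are $[V,G]=E_1$ and $[G,E_1]=E_2$. It is thus the system

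$$
\dot y=v,\qquad \dot z_1=y,\qquad \dot z_2=y^2,
$$

with constant bounds $v_\pm$ and $E_2=-2\partial_{z_2}$. By compactness, it suffices to verify the claim for the limiting trajectories in this model.

By (18), $y$ takes the same value at the first and third switchings in the limit. After a translation and possibly a reflection of $y$, the turning values are $(a_1,a_2,a_3)=(a,-a,a)$ with $a>0$. These values are affine coordinates for the switching times.

Put $S_j=a_1^j-a_2^j+a_3^j$. Integrating $1$, $y$ and $y^2$ over the four arcs shows that the terminal state is an invertible triangular function of $(S_1,S_2,S_3)$, with $z_2$ increasing in $S_3$. The differential of $(S_1,S_2,S_3)$ has rank two and kernel $(1,0,-1)$. In terms of switching times, this vector has $\beta_1=1/v_+$ and $\beta_3=1/|v_-|$.

Since $\psi_2<0$, the limiting covector is a positive multiple of $d(S_3-3a^2S_1)$. The second derivative of $S_3-3a^2S_1$ along $(1,0,-1)$ is $12a>0$. This proves (19).

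*Step 4: use of optimality.* Insert a needle variation of width $\nu$, reversing $u$, at a time in $(t_1,t_2)$. Its first-order effect on $\mathcal E$ has negative pairing with $p$. By (19) and the implicit function theorem, the terminal state is unchanged along a curve

$$
t_i(\varepsilon)=t_i+\varepsilon\beta_i+O(\varepsilon^2),\qquad \nu(\varepsilon)=c\,\varepsilon^2+O(\varepsilon^3),\quad c>0 .
$$

If $t_1$ and $t_3$ are interior, this gives feasible controls for both signs of $\varepsilon$. If exactly one of them is an endpoint, it does so for the sign that moves that time inward. For any adjoint solution with $p_0=1$, the derivative of the cost at $\varepsilon=0$ is

$$
-\sum_{i=1}^3\beta_i\big(u(t_i-)-u(t_i+)\big)\,\sigma_0(t_i),
$$

where the jumps are those of the extended control.

Choose the solution so that $\sigma_0$ vanishes at two consecutive interior zeros of $\psi_0$. Proceed from there to the left and to the right, one triple at a time. Optimality gives $\sigma_0=0$ at each further interior zero, and $u\sigma_0\ge0$ at any zero that is an endpoint. Lemma 2 then yields a normal multiplier. ∎

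## VI. Conclusion

For analytic single-input control-affine systems satisfying Assumption 1, and analytic costs convex in the control, small-time normality of the PMP is governed by the matrix $R=K_+^{-1}K_-$. The phenomenon found in [1] for linear problems holds on short horizons, for all control-affine costs, exactly when $R$ is upper triangular with positive diagonal. For systems of Type III, the generic type with four or more states, it holds only for null Lagrangians. For Type II with three states, it holds exactly for the control-affine costs satisfying (4).

For Type II with $n\ge4$, condition (4) was shown only to be necessary. Points where Assumption 1 fails, long horizons for nonlinear systems, and multiple inputs were not treated.
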